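\documentclass[aps,pre,onecolumn,notitlepage]{revtex4-1}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\up}{\uparrow}
\newcommand{\dn}{\downarrow}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Pst}{P^{\rm(st)}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\jin}{j^{\rm in}}
\newcommand{\jout}{j^{\rm out}}

\begin{document}
\title{Super-Relaxation of Energy Loads Far from Equilibrium\\ under Saturated or Weak Mean Field Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
M\'etivier and Chertkov found, by linearization and simulation, that feedback on total consumption can make the consumption of identical thermostatic loads relax much faster than their distribution. We prove this \emph{super-relaxation} for the full nonlinear equation of their model. From every initial distribution with a suitable exponential moment, in particular every compactly supported one, consumption relaxes at the rate of the linearized problem, up to an arbitrarily small loss in the exponent. This holds for the original power law with gain $s\le1/10$. It holds at \emph{arbitrary gain} for a class of saturated laws, among them laws whose saturation level is a small universal constant. Neither case restricts the switching rate $r$ or the cycling period $\tau$. For these laws the number of large swings in consumption grows at most linearly with $r\tau$, whereas it can grow quadratically without feedback. For large $r\tau$, the best linear rate over all gains lies between $1.38/\tau$ and $1.51/\tau$. For the unsaturated power law with $s>1/10$, we prove convergence only near the steady state.
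\end{abstract}
\maketitle

\section{Introduction}

An aggregator who commands many air conditioners can offer them to the grid as a demand response reserve. Using the reserve synchronizes the devices, and their total consumption then oscillates for many cycles. The practical question is how fast the ensemble recovers from such a state, which is usually far from equilibrium.

Random switching delays and diversity of the loads both shorten the recovery \cite{AK,CC,MLC}. M\'etivier and Chertkov \cite{MC} proposed to let the switching rates depend on the measured total consumption. They linearized the resulting Fokker--Planck equation and found two branches of eigenvalues. Only the ``$-$''-branch is visible in the consumption, and only this branch responds to the feedback. Consumption can therefore relax much faster than the distribution, an effect they named super-relaxation. Their evidence that the linear rate also governs large perturbations consists of simulations from three initial conditions. Luchnikov \emph{et al.} \cite{LMOC} extended the linear analysis and the simulations to a discretized model with capped rates, in which high gain can produce undamped oscillations.

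Related rigorous results do not cover this problem. Coupling arguments for nonlinear jump processes \cite{Mon,CY} require an interaction that is weak compared with the mixing of the free process, and here that mixing is very slow. Strong inhibition is treated in \cite{PRS} through a non-expansion property of a neuron model with feedback on the firing flux. Bu\v{s}i\'c and Meyn \cite{BM} prove a positive-real condition for a mean field control scheme, but for its linearization and for reversible dynamics.

Here we prove that the linear rate governs the nonlinear dynamics. Section~\ref{sec:local} does so near the steady state for every monotone feedback law of mild regularity, and locates the best rate over all gains. Section~\ref{sec:global} contains the main result, Theorem~\ref{thm:global}, which removes the smallness assumption on the perturbation. It applies to the power law of \cite{MC} with gain $s\le1/10$, and to suitably saturated laws of any gain, with no condition on the free mixing time. The model, its steady state and its two spectral equations are taken from \cite{MC,MLC}. The high-gain argument adapts Popov's multiplier method \cite{Popov} to a loop whose gain is itself an unknown function of time.

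\subsection{Model}

A device has temperature $x$ and mode $\sigma\in\{\up,\dn\}$. It cools at speed $v$ when on ($\up$) and warms at speed $v$ when off ($\dn$). Let $N_\sigma(t)$ be the fraction of devices in mode $\sigma$. Once a device has crossed the comfort zone $[x_\dn,x_\up]$ and left it, it switches at rate $g_\sigma(t)=g(N_\sigma(t))$. The distribution $P=(P_\up,P_\dn)$ obeys
\begin{equation}\label{eq:FP}
(\partial_t-v\partial_x)P_\up=-(\partial_t+v\partial_x)P_\dn
=-g_\up\mathbf 1_{x<x_\dn}P_\up+g_\dn\mathbf 1_{x>x_\up}P_\dn .
\end{equation}
We call the law $g:[0,1]\to[0,\infty)$ \emph{admissible} if it is continuous and nondecreasing, $Ng(N)$ is Lipschitz, and $g$ is differentiable at $1/2$ with
\[
r=g(1/2)>0,\qquad s=g'(1/2)/r>0 .
\]
The number $s$ is the \emph{gain}. The power law $g(N)=r(2N)^{s/2}$ is admissible, and this normalization of $s$ is the one in the spectral equation of \cite{MC}.

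The cycling period under instantaneous switching is $\tau=2(x_\up-x_\dn)/v$. In all proofs we take $r=v=1$, so that the comfort zone has length $L=r\tau/2$. We write
\[
\mu=N_\up-\tfrac12,\qquad u(x)=\frac rv\operatorname{dist}(x,[x_\dn,x_\up]),\qquad
\|\rho\|=\sum_\sigma\int e^{u(x)/2}\,|\rho_\sigma|(\mathrm dx),
\]
and call $u$ the \emph{depth}. Initial conditions are probability measures with $\|P(0)\|<\infty$, and atoms are allowed. The map $P_\sigma\mapsto g(N_\sigma)P_\sigma$ is Lipschitz in total variation, so Picard iteration along characteristics gives a unique global solution. On bounded time intervals it depends continuously on $P(0)$ in the norm $\|\cdot\|$.

\section{The Nonlinear Equation near Equilibrium}\label{sec:local}

\subsection{Steady State and Balance Laws}

The steady state is $\Pst_\up=\Pst_\dn=e^{-u(x)}/(2L+4)$. It depends on $g$ only through $r$, so saturating the feedback does not change the stationary comfort of the customers.

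Call $\{x<x_\dn\}$ side $\up$ and $\{x>x_\up\}$ side $\dn$. A device on side $\sigma$ is \emph{waiting} if its mode is $\sigma$, and \emph{returning} otherwise. On side $\sigma$, let $Q_\sigma(t,u)$ be the waiting mass at depth greater than $u$, and put $Q_\sigma(t)=Q_\sigma(t,0)$. Let $B_\sigma$ be the returning mass, and let $2Z_\sigma$ be the integral of the depth over all devices on that side. Define
\[
J_\sigma=g_\sigma Q_\sigma,\qquad w_\sigma=J_\sigma-Q_\sigma,\qquad
\jout_\sigma=J_\sigma+\dot Q_\sigma,\qquad \jin_\sigma=J_\sigma-\dot B_\sigma .
\]
These are the switching flux, the part of it due to feedback, and the fluxes out of and into the comfort zone. The last two are measures in $t$. For any such quantity we put $f_\pm=f_\up\pm f_\dn$. Monotonicity of $g$ gives $w_-\mu\ge0$. From the dynamics,
\begin{gather}
\dot\mu=-J_-,\qquad 2\dot Z_\sigma=Q_\sigma-B_\sigma,\label{eq:bal}\\
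Q_\sigma(t,u)=Q_\sigma(t-t',u-t')\exp\Big(-\int_{t-t'}^tg_\sigma\Big),\qquad 0\le t'\le\min(t,u).\label{eq:char}
\end{gather}

A device that switches at time $t-u$ is still returning at time $t$ exactly when it switched at a depth greater than $u$. Also, if $d(t')$ is the depth of a device on side $\sigma$, then $\frac12\max(d(t')+t'-t,0)$ grows at unit speed while the device waits with $d(t')>t-t'$, and is constant otherwise. Therefore
\begin{equation}\label{eq:BZ}
B_\sigma(t)=B^0_\sigma(t)+\int_0^tg_\sigma(t-u)Q_\sigma(t-u,u)\dd u,\qquad
Z_\sigma(t)=Z^0_\sigma(t)+\int_0^tQ_\sigma(t-u,u)\dd u .
\end{equation}
Here $B_\sigma^0(t)$ is the initial returning mass at depth greater than $t$, and $Z^0_\sigma(t)$ is the initial integral of $\frac12\max(u-t,0)$ over side $\sigma$. Both tend to zero, and $\int_0^\infty e^{t/2}(|\mathrm dB^0_\sigma|+|\mathrm dZ^0_\sigma|)\le2\|P(0)\|$.

Put $I=\mu-Q_-$ and $G=\mu+B_-$, so that $\dot G=-\jin_-$. Crossing the comfort zone takes time $L$. For $t>L$, counting the devices in each mode gives $2\mu=Q_--B_--\int_{t-L}^t\jin_-$. Hence
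\begin{equation}\label{eq:delay}
I(t)=-G(t-L),\qquad \jout_+(t)=\jin_+(t-L),\qquad t>L .
\end{equation}
Finally, introduce two filters and a remainder $R_\sigma$:
\[
\cF f(t)=\int_0^te^{-u}f(t-u)\dd u,\qquad \cH f=f-\cF f=\partial_t\cF f,\qquad
Y_\sigma=B_\sigma-Z_\sigma,\qquad R_\sigma=Y_\sigma-\cF w_\sigma .
\]
Substituting Eq.~\eqref{eq:bal} verifies the exact relations
\begin{gather}
\dot\mu+\mu=I-w_-,\qquad 2\partial_t(G-R_-)+G=I-2\cF w_-,\label{eq:odd}\\
\jin_+=\tfrac12(Q_++B_+)+\cF w_+-\dot R_+ .\label{eq:even}
\end{gather}

\subsection{Dynamics of Small Perturbations}

Set
\[
k=\frac{s}{L+2},\qquad \Psi_k(z)=\frac1{1+2z}\Big(1-\frac{2k}{(1+z)(1+k+z)}\Big).
\]
In our units, the ``$-$'' and ``$+$'' branches of \cite{MC} are the roots of
\begin{equation}\label{eq:spec}
e^{\lambda L}\Psi_k(-\lambda)=-1\qquad\text{and}\qquad e^{\lambda L}=1-2\lambda\quad(\lambda\ne0),
\end{equation}
respectively. Let $\gamma_-$ and $\gamma_+$ be the infima of $\Re\lambda$ over the two branches, capped at $1/2$, which is $r/2$ in physical units. The cap is the decay rate of the duration of an excursion from the comfort zone.

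Both numbers are positive for every $k\ge0$. Indeed, with $y=\omega^2$,
\begin{equation}\label{eq:mod}
|\Psi_k(i\omega)|^2=\frac{(1-k)^2+(2+6k+k^2)y+y^2}{(1+k)^2+(6+10k+5k^2)y+(9+8k+4k^2)y^2+4y^3}.
\end{equation}
By the maximum principle, $|\Psi_k(z)|<1$ for $\Re z\ge0$, except that $\Psi_0(0)=1$. So neither branch has a root with $\Re\lambda\le0$. Since $\Psi_k\to0$ at infinity, each branch has finitely many roots in any half-plane $\Re\lambda\le\gamma<1/2$.

Write Eq.~\eqref{eq:FP} as
\begin{equation}\label{eq:pert}
\partial_tP=\cL_0P+\sum_\sigma(g_\sigma-1)\cJ_\sigma P .
\end{equation}
Here $\cL_0$ is the generator for $g\equiv1$, and $\cJ_\sigma$ switches the waiting devices on side $\sigma$ at unit rate. A switch preserves depth, so $\|\cJ_\sigma\|\le2$. The equation is invariant under the reflection $x\mapsto x_\dn+x_\up-x$ combined with exchange of the modes. We split $\rho=P-\Pst$ into its even and odd parts, $\rho^{\rm e}$ and $\rho^{\rm o}$. The functional $\mu$ depends only on $\rho^{\rm o}$.

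\begin{lemma}\label{lem:lin}
Let $s\ge0$, and let $\rho$ have zero mass and solve $\partial_t\rho=\cL_0\rho+s\mu\cJ_-\Pst$. Then $\|\rho(t)\|\le Ce^{-\gamma t}\|\rho(0)\|$ for every $\gamma<\gamma_-$ if $\rho$ is odd, and for every $\gamma<\gamma_+$ if $\rho$ is even.
\end{lemma}

\begin{proof}
We use the Paley--Wiener theorem \cite[Ch.~2, Thm.~4.1]{GLS}. It states that if $\kappa\in L^1(\mathbb R_+)$ and its Laplace transform satisfies $1+\hat\kappa(z)\ne0$ for $\Re z\ge0$, then the solution of $f+\kappa*f=h$ is $f=h-\tilde\kappa*h$, with $\tilde\kappa\in L^1(\mathbb R_+)$. We apply it after multiplication by $e^{\gamma t}$, with $\gamma>0$.

Normalize $\|\rho(0)\|=1$. The balance laws are linear in the distribution and the switching flux. They therefore hold for $\rho$, with $w_+=0$, $w_-=k\mu$ and $R_\pm=B^0_\pm-Z^0_\pm$.

For odd $\rho$, Eq.~\eqref{eq:odd} expresses $G$, up to $O(e^{-t/2})$, as the convolution of $I$ with a kernel whose transform is $\Psi_k$. With Eq.~\eqref{eq:delay} this is a Volterra equation for $I$ with symbol $1+e^{-zL}\Psi_k(z)$. Hence $I$, $G$ and $\mu$ are $O(e^{-\gamma t})$.

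For even $\rho$, put $f=Q_++B_+$. Zero mass means $f(t)+\int_{t-L}^t\jin_+=0$ for $t>L$. By Eq.~\eqref{eq:even}, $f(t)+\frac12\int_{t-L}^tf=O(e^{-t/2})$. The symbol is $1+(1-e^{-zL})/(2z)$, so $f=O(e^{-\gamma t})$.

In both cases Eqs.~\eqref{eq:delay}--\eqref{eq:even} now show that $\jin_\sigma$ and $\jout_\sigma$ have total variation $O(e^{-\gamma t})$ on $[t,t+1]$. This bounds $\rho$ in the comfort zone. Outside it, the waiting part is fed by $\jout_\sigma$ and $\mu$, and the returning part is fed by the waiting part and $\mu$. Without these sources, each part decays in $\|\cdot\|$ at least as fast as $e^{-t/2}$. Duhamel's formula completes the proof.
\end{proof}

\begin{theorem}\label{thm:local}
Let $g$ be admissible and $\tau>0$. There is $\delta_0>0$ such that $\|P(0)-\Pst\|\le\delta_0$ implies
\begin{equation}\label{eq:rates}
|N_\up(t)-\tfrac12|\le Ce^{-\gamma t},\qquad \|P(t)-\Pst\|\le Ce^{-\gamma't}
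\end{equation}
for all $\gamma<\gamma_-$ and $\gamma'<\min(\gamma_-,\gamma_+)$, with $C=C(g,\tau,\gamma,\gamma')$.
\end{theorem}

\begin{proof}
The last term of Eq.~\eqref{eq:pert} equals $h_{\rm e}\cJ_+P+h_{\rm o}\cJ_-P$, where $h_{\rm e}=g_+/2-1=o(\mu)$ and $h_{\rm o}=g_-/2=s\mu+o(\mu)$. The operator $\cJ_+$ preserves parity and $\cJ_-$ reverses it. Thus
\begin{align*}
\partial_t\rho^{\rm o}&=\cL_0\rho^{\rm o}+s\mu\cJ_-\Pst+\big[(h_{\rm o}-s\mu)\cJ_-\Pst+h_{\rm o}\cJ_-\rho^{\rm e}+h_{\rm e}\cJ_+\rho^{\rm o}\big],\\
\partial_t\rho^{\rm e}&=\cL_0\rho^{\rm e}+\big[h_{\rm e}\cJ_+(\Pst+\rho^{\rm e})+h_{\rm o}\cJ_-\rho^{\rm o}\big].
\end{align*}
Since $|\mu|\le\|\rho^{\rm o}\|$, both brackets have norm $o(1)\|\rho^{\rm o}\|$ as $\|\rho\|\to0$. In particular, the slow even part cannot drive the odd part on its own.

Fix $\gamma\in(0,\gamma_-)$. While $\|\rho\|$ is small enough, Lemma~\ref{lem:lin} and Gronwall's inequality give $\|\rho^{\rm o}(t)\|\le Ce^{-\gamma t}\|\rho(0)\|$. The second equation then gives $\|\rho^{\rm e}(t)\|\le Ce^{-\gamma't}\|\rho(0)\|$ for $\gamma'<\min(\gamma,\gamma_+)$. So small data stay small and tend to zero uniformly. Restarting the argument at a later time yields every $\gamma<\gamma_-$ with the same $\delta_0$.
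\end{proof}

\subsubsection*{Asymptotics of the Two Branches}

\begin{proposition}\label{prop:asym}
In physical units, as $r\tau\to\infty$:

(a) $\gamma_+\le(64\pi^2+o(1))/(r^2\tau^3)$;

(b) for fixed $s>0$, $\gamma_-\ge(8s-o(1))/(r\tau^2)$;

(c) for $s=2+r\tau/2$, eventually $\gamma_-\ge(\ln4)/\tau$;

(d) uniformly in $s$, $\gamma_-\le(\ln\frac92+o(1))/\tau$.
\end{proposition}

Part (b) matches the expansion in \cite{MC}. Parts (c) and (d) show that the gain $2+r\tau/2$ is within $8\%$ of optimal. At this gain $\gamma_-/\gamma_+$ is at least of order $(r\tau)^2$.

\begin{proof}
(a) By contraction, $\lambda L=2\pi i+\ln(1-2\lambda)$ has a root $\lambda=2\pi i/L+O(L^{-2})$. Taking real parts gives $2L\Re\lambda=\ln(1-4\Re\lambda+4|\lambda|^2)$, so $\Re\lambda\sim8\pi^2/L^3$.

(b) On $\Re z\ge-1/4$, both $\Psi_k$ and $\Psi_k'$ are bounded uniformly in $k$. Let $m_k=\sup_\omega|\Psi_k(i\omega)|$. A ``$-$''-root with real part $\gamma\le1/4$ then satisfies
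\[
e^{-\gamma L}\le m_k+C\gamma .
\]
For $k\le1/10$, comparing coefficients in Eq.~\eqref{eq:mod} gives $m_k=(1-k)/(1+k)$. Hence $\gamma(L+C)\ge2k/(1+k)$.

(c) Here $k=1$. The denominator in Eq.~\eqref{eq:mod} minus four times the numerator is $4-15y+17y^2+4y^3>0$. So $m_1<1/2$, and the last display forces $\gamma L\ge\ln2$ for large $L$.

(d) For all $k\ge0$,
\[
|\Psi_k(i/\sqrt2)|^2=\frac29\cdot\frac{6k^2+4k+9}{4k^2+8k+6}>\frac29 .
\]
Thus $\ln\Psi_k$ and its derivative are bounded, uniformly in $k$, on a fixed disc around $i/\sqrt2$. Choose an odd $n$ with $|\pi n/L-1/\sqrt2|\le\pi/L$. By contraction, $zL=i\pi n+\ln\Psi_k(z)$ has a root $z=i/\sqrt2+O(1/L)$. Then $\lambda=-z$ is a ``$-$''-root with $2L\Re\lambda\le\ln\frac92+O(1/L)$.
\end{proof}

\section{Relaxation of the Ensemble Far from Equilibrium}\label{sec:global}

Split the relative change of the mean switching delay into an odd part $\eta$ and an even part $\zeta$:
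\[
\frac{r}{g(\frac12\pm\mu)}=1\mp\eta(\mu)+\zeta(\mu),\qquad \epsilon=\max_N\Big|\frac r{g(N)}-1\Big| .
\]
Let $\epsilon_0\le1/2$ be a small positive absolute constant, fixed in the proof. We consider two classes of admissible laws.
\begin{itemize}
\item[(A)] \emph{Weak power laws:} $g(N)=r(2N)^{s/2}$ with $0<s\le1/10$.
\item[(B)] \emph{Saturated laws:} $\epsilon\le\epsilon_0$ and $\epsilon^2\zeta(\mu)^2\le\epsilon_0^2\,\mu\,\eta(\mu)$ for all $\mu$.
\end{itemize}
Class (B) places no bound on the gain. Its second condition is automatic when $\zeta=0$, that is, when the two mean delays always add up to $2/r$. For every $s>0$ it contains
\begin{equation}\label{eq:tanh}
g(N)=\frac{r}{1-\epsilon_0\tanh\big(s(N-\frac12)/\epsilon_0\big)} .
\end{equation}
It also contains the power law with any $s\ge1/10$, provided the broadcast value of $\mu$ is replaced by its projection $\hat\mu$ onto $[-c_0s^{-5/4},c_0s^{-5/4}]$, where $c_0$ is a small absolute constant. Indeed, Taylor's formula gives $\epsilon\le Cc_0s^{-1/4}$, $|\zeta|\le Cs^2\hat\mu^2$ and $\mu\eta\ge s\hat\mu^2/C$, so $\epsilon^2\zeta^2\le Cc_0^4\mu\eta$.

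Let $H_1(t)$ be the total variation norm of $P(t)-\Pst$. A \emph{swing} is a passage of $N_\up$ from $1/4$ to $3/4$, or from $3/4$ to $1/4$. For $0<\mu\le1/2$, put $\delta(\mu)=\min_\pm|g(\frac12\pm\mu)/r-1|$. This function is positive and nondecreasing.

\begin{theorem}\label{thm:global}
Let $g$ belong to class (A) or (B), and let $r,\tau>0$ and $M\ge1$ be arbitrary.

(i) Every solution with $\|P(0)\|\le M$ satisfies Eq.~\eqref{eq:rates} for all $\gamma<\gamma_-$ and $\gamma'<\min(\gamma_-,\gamma_+)$, with $C=C(g,\tau,\gamma,\gamma',M)$.

(ii) Such a solution makes at most $C_M(1+r\tau)/\delta(1/8)$ swings, where $C_M$ depends only on $M$.

(iii) If $\gamma_+<\gamma_-$, then $t^{-1}\ln H_1(t)\to-\gamma_+$ on a nonempty open set of initial conditions, in the norm $\|\cdot\|$. This set is dense if $g$ is real analytic on $[0,1]$, as is the law \eqref{eq:tanh}.
\end{theorem}

Every distribution supported in the comfort zone has $\|P(0)\|=1$. By Proposition~\ref{prop:asym}, $\gamma_+<\gamma_-$ holds for large $r\tau$, both at any fixed gain and at $s=2+r\tau/2$. Parts (i) and (iii) then establish super-relaxation for the nonlinear equation.

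\subsection{A Dissipation Bound}

The theorem rests on the following estimate.

\begin{proposition}\label{prop:E}
In classes (A) and (B), $\|P(0)\|\le M$ implies $\int_0^\infty w_-\mu\dd t\le C_M(1+L)$.
\end{proposition}

Fix $T>0$. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_T$ be the inner product and norm of $L^2(0,T)$, and put $E^2=\langle w_-,\mu\rangle$. Throughout the proof, $C$ denotes absolute constants and $K$ denotes quantities of the form $C_M\sqrt{1+L}$. Constants in $O(\cdot)$ depend only on $M$. We write $\simeq$ for equality up to an error of at most $K^2$. None of these constants depends on $T$ or $g$, and the goal is $E\le K$.

We first bound the tails. In both classes $g\le2$. In class (A), put $\alpha=s/2\le1/20$. Since $N_\sigma\ge Q_\sigma(t,u)$, convexity gives
\[
(\partial_t+\partial_u)Q_+\le-\tfrac12\sum_\sigma(2Q_\sigma)^{1+\alpha}\le-Q_+^{1+\alpha}.
\]
Consequently
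\begin{equation}\label{eq:tail}
Q_+(t,u)\le\Theta(\min(t,u)),\qquad \Theta(u)=(1+u/20)^{-20}.
\end{equation}
In class (B) we have $g\ge2/3$, so Eq.~\eqref{eq:tail} holds with $\Theta(u)=e^{-2u/3}$. In both classes $Q_+(t,u)\le Me^{-(u-t)/2}$ for $u>t$. Splitting the integral at $u=3t/4$, we find
\begin{equation}\label{eq:init}
\int_{t/2}^tQ_+(t-u,u)\dd u=O\big((1+t)^{-19}\big).
\end{equation}
By Eq.~\eqref{eq:BZ}, $Z_\sigma$, $Y_\sigma$ and $R_\sigma$ are therefore $O(1)$. So are $Q_\sigma$, $B_\sigma$, $J_\sigma$ and $\mu$.

Boundedness has two consequences that we use repeatedly. First, boundary terms in integrations by parts are $\simeq0$. Second, if $f$ and $h$ are $O(1)$ and $f(t)=\pm h(t-L)+O(e^{-(t-L)})$ for $t>L$, then $\|f\|_T^2\simeq\|h\|_T^2$. Applied to Eq.~\eqref{eq:delay}, this gives
\begin{equation}\label{eq:loss}
\|I\|_T^2\simeq\|G\|_T^2,\qquad \|(2-\cF)I\|_T^2\simeq\|(2-\cF)G\|_T^2,\qquad
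\|\cF\jout_+\|_T^2\simeq\|\cF\jin_+\|_T^2 .
\end{equation}
This is the only place where $L$ enters, which is why the conditions on $g$ do not involve $r\tau$.

\subsection{Weak Power Laws}

In this subsection $Q,B,Z,Y,w$ stand for $Q_-,B_-,Z_-,Y_-,w_-$. Put $V=Z+\dot Z$. By Eq.~\eqref{eq:bal},
\[
\tfrac14(G^2-I^2)=(Q-\dot Z)(\mu-\dot Z),\qquad Q-\dot Z=V+Y,\qquad \dot\mu=-Q-w .
\]
The first relation in Eq.~\eqref{eq:loss} thus reads $\langle Q,\mu\rangle-\langle\dot Z,\mu\rangle-\langle\dot Z,V+Y\rangle\simeq0$. Here $\langle Q,\mu\rangle\simeq-E^2$, and $-\langle\dot Z,\mu\rangle\simeq\langle Z,\dot\mu\rangle\simeq-\langle Z,w+V+Y\rangle$. Hence
\[
E^2+\|V\|_T^2\simeq-\langle Z,w\rangle-\langle V,Y\rangle .
\]
Let $A=\max(\|Z\|_T,\|V\|_T)$. Since $\|V\|_T^2\simeq\|Z\|_T^2+\|\dot Z\|_T^2$, we have $A^2\le\|V\|_T^2+K^2$. Therefore
\begin{equation}\label{eq:A}
E^2\le A(\|w\|_T+\|Y\|_T)-A^2+K^2\le\tfrac14(\|w\|_T+\|Y\|_T)^2+K^2 .
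\end{equation}

Define $\Gamma(t,u)=\sum_\sigma|g_\sigma(t)-1|Q_\sigma(t,u)$. Then $\Gamma(t,u)\le\Gamma(t,0)=|w(t)|$. The inequality $|\sinh\alpha y|\le\alpha|\sinh y|$ is equivalent to $|n^\alpha-1|\le\alpha|n-1|n^{(\alpha-1)/2}$ for $n>0$. We apply it with $n=2N_\sigma\ge2Q_\sigma(t,u)$ and use concavity:
\[
\Gamma(t,u)\le\frac{s|\mu|}2\sum_\sigma\big(2Q_\sigma(t,u)\big)^{(1+\alpha)/2}\le s|\mu|\,Q_+(t,u)^{1/2}.
\]
Thus $\Gamma(t,u)^2\le s\,w\mu\,\Theta(u)^{1/2}$ for $u\le t$, and in particular $\|w\|_T\le\sqrt s\,E$. By Eqs.~\eqref{eq:BZ} and \eqref{eq:init},
\[
|Y(t)|\le\int_0^{t/2}\Gamma(t-u,u)\dd u+O\big((1+t)^{-19}\big).
\]
Minkowski's inequality and $\int_0^\infty\Theta^{1/4}=5$ give $\|Y\|_T\le5\sqrt s\,E+K$. Now Eq.~\eqref{eq:A} becomes $E^2\le(3\sqrt s\,E+K)^2+K^2$. As $9s\le9/10$, we conclude that $E\le K$.

\subsection{Saturated Laws of Arbitrary Gain}

At high gain, $\|w_-\|_T$ is no longer small compared with $E$. We instead control the time variation of the fluxes. Extend all functions by zero to $t<0$, and put $\Delta_uf(t)=f(t)-f(t-u)$ and $[f]=\|\cH f\|_T$. Both $\cF$ and $\cH$ are contractions on $L^2(0,T)$. From $\cH f=\int_0^\infty e^{-u}\Delta_uf\dd u$ and $f=\cH f+\cF f$ we obtain
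\begin{equation}\label{eq:inc}
[f]\le\int_0^\infty e^{-u}\|\Delta_uf\|_T\dd u,\qquad \|\Delta_uf\|_T\le(2+u)[f].
\end{equation}
Define
\[
D=\|J_-\|_T+\sum_\sigma\big([Q_\sigma]+[J_\sigma]\big),\qquad X=\|\zeta J_+\|_T .
\]
Both are finite because all the functions involved are bounded. The definitions of $\eta$ and $\zeta$ give $|\eta|+|\zeta|\le\epsilon$ and
\begin{equation}\label{eq:w}
w_-=\eta J_+-\zeta J_-,\qquad w_+=\eta J_--\zeta J_+ .
\end{equation}
The term $\mu\zeta J_-=-\mu\zeta(\mu)\dot\mu$ is a total derivative. Using also $J_+\le2$ and the second condition in (B), we get
\begin{equation}\label{eq:X}
E^2\simeq\int_0^TJ_+\mu\eta\dd t,\qquad \epsilon X\le2\epsilon_0E+K .
\end{equation}

\underline{Step 1: the remainder.} Fix a side and omit its index. By Eqs.~\eqref{eq:char}, \eqref{eq:BZ} and \eqref{eq:init}, up to $O((1+t)^{-19})$,
\[
R(t)=\int_0^{t/2}\big(g(t-u)-1\big)\Big\{Q(t-2u)\,e^{-\int_{t-2u}^{t-u}g}-Q(t-u)\,e^{-u}\Big\}\dd u .
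\]
Replace the time arguments by $t$, first in $Q$ and then in $g$. Since $|g-1|\le2\epsilon$ and $g\ge2/3$, the integrand changes by at most
\[
C\epsilon\,e^{-2u/3}\Big(|\Delta_uQ|+|\Delta_{2u}Q|+uQ|\Delta_ug|+\int_u^{2u}Q|\Delta_{u'}g|\dd u'\Big).
\]
The identity $Q(t)\Delta_ug=\Delta_uJ-g(t-u)\Delta_uQ$ bounds the last two terms \emph{without using the slope of the feedback law}. After the replacement, the integral equals $-J(1-1/g)^2+O(e^{-t/3})$. Minkowski's inequality and Eq.~\eqref{eq:inc} give
\[
\big\|R_\sigma+J_\sigma(1-1/g_\sigma)^2\big\|_T\le C\epsilon D+K .
\]
The function $J(1-1/g)^2=(J-Q)^2/J$ is $C\epsilon$-Lipschitz in $(J,Q)$ on the convex cone $|J-Q|\le\epsilon J$. By Eq.~\eqref{eq:inc}, its seminorm $[\,\cdot\,]$ is at most $C\epsilon D$. Its values on the two sides differ by $(\eta^2+\zeta^2)J_--2\eta\zeta J_+$. Therefore
\begin{equation}\label{eq:R}
[R_+]\le C\epsilon D+K,\qquad \|R_-\|_T\le C\epsilon(D+X)+K .
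\end{equation}

\underline{Step 2: the even part.} Put $U=\frac12\cF(Q_++B_+)$ and $\xi=\cF^2w_+-\cH R_+$. By Eq.~\eqref{eq:even} and the definitions of the fluxes, up to $O(e^{-t})$,
\[
\cF\jin_+=U+\xi,\qquad \cF\jout_+=U+\xi+2\dot U=Q_++\cF w_+ .
\]
The third relation in Eq.~\eqref{eq:loss} gives $\langle\dot U,\dot U+\xi\rangle\simeq0$, so $\|\dot U\|_T\le\|\xi\|_T+K$. Moreover $[U]=\|\cF\dot U\|_T\le\|\dot U\|_T$ and $J_+=Q_++w_+$. With Eqs.~\eqref{eq:w} and \eqref{eq:R}, it follows that
\begin{equation}\label{eq:evenD}
[Q_+]+[J_+]\le C\big(\|w_+\|_T+[R_+]\big)+K\le C(\epsilon D+X)+K .
\end{equation}

\underline{Step 3: the odd part.} Put $a=\cF I$ and $b=\cF^2w_-$. Then $w_-=b+2\dot b+\ddot b$ and $(2-\cF)I=a+2\dot a$. Applying $\cF$ to Eq.~\eqref{eq:odd} gives
\[
\mu=a-b-\dot b+\mu(0)e^{-t},\qquad (2-\cF)G=a-2b+2\cH R_-+O(e^{-t}).
\]
We expand the second relation in Eq.~\eqref{eq:loss}, and also the product of $w_-$ with the Popov combination $\mu+2\dot\mu$. After integration by parts,
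\begin{align*}
\|\dot a\|_T^2+\langle a-b,b\rangle&\simeq\|\cH R_-\|_T^2-\langle\dot a-2\dot b,\cF R_-\rangle,\\
\langle w_-,\mu+2\dot\mu\rangle&\simeq\langle a-b,b\rangle+\langle\dot a,3\dot b+2\ddot b\rangle-3\|\dot b\|_T^2-2\|\ddot b\|_T^2 .
\end{align*}
Eliminate $\langle a-b,b\rangle$ and use $\langle\dot b,\ddot b\rangle\simeq0$. The terms quadratic in $a$ and $b$ form the sum of squares
\[
S^2=\big\|\dot a-\tfrac32\dot b-\ddot b\big\|_T^2+\tfrac34\|\dot b\|_T^2+\|\ddot b\|_T^2 .
\]
The norms of $\dot a$, $\dot b$ and $\ddot b$ are at most $CS$, and so
\begin{equation}\label{eq:upper}
\langle w_-,\mu+2\dot\mu\rangle+S^2\le CS\|R_-\|_T+\|R_-\|_T^2+K^2 .
\end{equation}
Furthermore $J_-=-\dot\mu$, $\cH w_-=\dot b+\ddot b$ and $Q_-=J_--w_-$. Hence
\begin{equation}\label{eq:oddD}
\|J_-\|_T+[Q_-]\le CS+K .
\end{equation}

\underline{Step 4: the Popov term.} If $J_+$ were constant, $J_+\eta(\mu)\dot\mu$ would be a total derivative, as in the classical argument. Here $J_+$ may vanish or change abruptly. We replace it by its causal average $\bar J$, defined by $4\partial_t\bar J+\bar J=J_+$ and $\bar J(0)=0$. Since $\bar J\ge0$, we have the one-sided bound $\partial_t\bar J\le J_+/4$. By Eq.~\eqref{eq:inc}, $\|J_+-\bar J\|_T\le6[J_+]$.

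The function $\eta$ is odd and nondecreasing, so $\Phi(\mu)=\int_0^\mu\eta$ satisfies $0\le\Phi\le\mu\eta$. Therefore
\[
2\int_0^T\bar J\eta\dot\mu\dd t\simeq-2\int_0^T\Phi\,\partial_t\bar J\dd t\ge-\frac12\int_0^TJ_+\mu\eta\dd t\simeq-\frac12E^2 .
\]
By Eq.~\eqref{eq:w}, $\|w_--\eta\bar J\|_T\le C\epsilon D$. It follows that
\begin{equation}\label{eq:lower}
\langle w_-,\mu+2\dot\mu\rangle\ge\tfrac12E^2-C\epsilon D\|J_-\|_T-K^2 .
\end{equation}

\underline{Step 5: closing the estimates.} Equations~\eqref{eq:evenD} and \eqref{eq:oddD} give $D\le C(S+X+\epsilon D)+K$. For small $\epsilon_0$ this means $D\le C(S+X)+K$. By Eqs.~\eqref{eq:X} and \eqref{eq:R},
\[
\epsilon D+\|R_-\|_T\le C\epsilon_0(S+E)+K .
\]
Insert this and Eq.~\eqref{eq:oddD} into Eqs.~\eqref{eq:upper} and \eqref{eq:lower}:
\[
\tfrac12E^2+S^2\le C\epsilon_0(S+E)^2+K(S+E)+K^2 .
\]
The constant $C$ is absolute. We fix $\epsilon_0$ so that also $C\epsilon_0\le1/8$, and obtain $E+S\le K$. This completes the proof of Proposition~\ref{prop:E}. \qed

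\subsection{Proof of Theorem~\ref{thm:global}}

From now on, constants other than $C_M$ may depend on $g$, $L$ and $M$. Since $g\le2$,
\begin{equation}\label{eq:cost}
w_-\mu\ge\tfrac12|\mu|\,\delta(|\mu|)\,J_+,\qquad J_+\ge|\dot\mu| .
\end{equation}

\underline{Convergence.} We have shown that $Z_+\le\bar Z$ for some $\bar Z=\bar Z(M)$. Put $\ell=L+8\bar Z$. If a device does not switch during $[t,t+\ell]$, its depths at the two endpoints add up to at least $8\bar Z$. The mean of that sum is at most $4\bar Z$. By Markov's inequality at least half of the devices switch, so $\int_t^{t+\ell}J_+\ge1/2$.

Suppose $|\mu(t)|\ge\theta>0$. Then $|\mu|$ stays above $\theta/2$ until the integral of $J_+$ from time $t$ reaches $\theta/2$. By Eq.~\eqref{eq:cost}, $\int_t^{t+\ell}w_-\mu\ge\theta^2\delta(\theta/2)/8$. Call an interval $[n\ell,(n+1)\ell]$ \emph{bad} if $|\mu|\ge\theta$ somewhere on it, and \emph{good} otherwise. By Proposition~\ref{prop:E}, the number of bad intervals is bounded, uniformly over $\|P(0)\|\le M$.

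Next, $|g_\sigma-1|\le C|\mu|$. Equation~\eqref{eq:pert} and Lemma~\ref{lem:lin} with $s=0$ give, for some $\gamma_0>0$,
\[
\|\rho(t)\|\le f(t):=Ce^{-\gamma_0t}+C\int_0^te^{-\gamma_0(t-t')}|\mu(t')|\big(1+\|\rho(t')\|\big)\dd t' .
\]
Thus $\dot f\le-\gamma_0f+C|\mu|(1+f)$. Take $\theta$ so small that $C\theta\le\frac14\gamma_0\min(1,\delta_0)$, with $\delta_0$ from Theorem~\ref{thm:local}. On good intervals, $\dot f\le-\frac12\gamma_0(f-\delta_0/2)$. On each bad interval, $1+f$ grows by a bounded factor. Hence $f$ is uniformly bounded. A run of good intervals of any prescribed length occurs within a uniformly bounded time, and at the end of a long enough run $f\le\delta_0$. Theorem~\ref{thm:local} now gives (i).

\underline{Swings.} By Eq.~\eqref{eq:cost}, each swing contributes at least $\frac3{128}\delta(1/8)$ to $\int w_-\mu\dd t$. Proposition~\ref{prop:E} gives (ii).

\underline{Slow relaxation of the distribution.} Suppose $\gamma_+<\gamma_-$. Then $\gamma_+<1/2$, and some ``$+$''-root $\lambda$ has $\Re\lambda=\gamma_+$. Put $\psi(x,\up)=e^{\lambda|x-x_\dn|}$ and $\psi(x,\dn)=e^{\lambda|x-x_\up|}$. Using $e^{\lambda L}=1-2\lambda$, one checks that $\cL_0^*\psi=-\lambda\psi$. In particular $\int\psi\dd\Pst=0$.

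The amplitude $c(t)=e^{\lambda t}\int\psi\dd P(t)$ satisfies $|\dot c|\le Ce^{\gamma_+t}|\mu|$. By (i), it converges to a limit $c_\infty$, uniformly over $\|P(0)\|\le M$. So $c_\infty$ is continuous in $P(0)$. If $c_\infty\ne0$, then for large $t$ H\"older's inequality gives
\[
\tfrac12|c_\infty|e^{-\gamma_+t}\le C\int e^{\gamma_+u}\,|\rho(t)|\le CH_1(t)^{1-2\gamma_+}\|\rho(t)\|^{2\gamma_+}.
\]
Together with (i), this yields $t^{-1}\ln H_1(t)\to-\gamma_+$. Let $P^*$ place mass $1/2$ in each mode at the center of the comfort zone. For this initial condition $\mu\equiv0$ by symmetry, so $c_\infty=c(0)=e^{\lambda L/2}\ne0$. The open set $\{c_\infty\ne0\}$ is therefore nonempty.

Finally, let $g$ be analytic, and consider the initial conditions $(1-\beta)P(0)+\beta P^*$. Fix $\beta_0\in[0,1]$ and a time at which the corresponding solution is very close to $\Pst$. For complex $\beta$ near $\beta_0$, Picard iteration gives a solution up to that time which is holomorphic in $\beta$. The proof of Theorem~\ref{thm:local} does not use positivity, so it continues this solution to all later times with uniform bounds. Hence $c_\infty$ is a locally uniform limit of holomorphic functions of $\beta$. It does not vanish at $\beta=1$, so it has finitely many zeros in $[0,1]$. This proves density. \qed

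\medskip
\underline{Sharpness of the swing count.} For the law \eqref{eq:tanh} with $s\ge1$, part (ii) gives at most $C_M(1+r\tau)$ swings. No law with $g\ge r/2$ achieves a smaller order. To see this, start all devices on, at the center of the comfort zone. A device returns to the center for the $n$th time at $nL+d_n$, where $d_n$ is twice the sum of its first $n$ waiting times. It keeps the same mode for at least $L/2$ before and after that instant. The mean of $d_n$ is at most $4n$. For $n\le L/32$, Markov's inequality shows that at least $3/4$ of the devices have switched exactly $n$ times at time $nL$. So there are at least $\lfloor r\tau/64\rfloor$ swings.

Without feedback, $d_n$ has mean $2n$ and variance $4n$. Chebyshev's inequality at the times $n(L+2)$, for $n\le L^2/64$, then gives at least $\lfloor(r\tau)^2/256\rfloor$ swings.

\section{Conclusion}

For feedback laws in classes (A) and (B), the spectrum computed in \cite{MC} controls recovery from every initial distribution with the stated exponential moment, including a fully synchronized one. For large $r\tau$, the law \eqref{eq:tanh} with $s=2+r\tau/2$ makes consumption relax at a rate of at least $1.38/\tau$. The distribution itself generically relaxes at a rate of order at most $1/(r^2\tau^3)$. The same law reduces the worst-case number of swings, for devices starting in the comfort zone, from order at least $(r\tau)^2$ to order $r\tau$.

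Several questions remain. We have not computed $\epsilon_0$, and the proof would give a conservative value. Global convergence for the unsaturated power law with $s>1/10$, which includes the value $s=200$ simulated in \cite{MC}, is not proved here; in that range we have only Theorem~\ref{thm:local}. Finally, the separation of the two rates uses the symmetry between heating and cooling, so unequal speeds would need a different argument.

\end{document}
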